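\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}\,}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{convention}[theorem]{Convention}
\numberwithin{equation}{section}

\begin{document}

\title{Conditioning of Nonnegative Impulse Response Approximation from a Fixed Number of Experiments}
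\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the I-divergence approximation of a nonnegative system by a convolution with as many taps as time samples, when the number $m$ of experiments is fixed, the inputs are random, and the horizon $N$ grows. For one experiment the smallest eigenvalue of the Hessian is exponentially small. We prove that for every $m\geq2$ it equals $N^{-1/(m-1)+o(1)}$, and we determine the whole lower half of the spectrum to the same precision. For impulse responses with power law decay we deduce the exponent of the convergence rate of the alternating minimization algorithm. We also locate the noise level at which the minimizer passes from the interior of the nonnegative orthant to its boundary.
\end{abstract}

\section{Introduction}

Recovering an impulse response from measured signals is an inverse problem, and uniqueness of its solution says little about how well the data determine it. This paper concerns the formulation for nonnegative systems given by Finesso and Spreij~\cite{fs}. A system is started from rest $m$ times and observed at times $0,\dots,N$. A nonnegative impulse response with $N+1$ taps is then fitted to the records by minimizing the I-divergence. The distinctive features of this formulation are the repeated experiments and the absence of a bound on the order.

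One experiment already determines the solution. Our goal is to find out what the further experiments contribute when the records are long. A count of the observations suggests that they improve the accuracy by a constant factor. It turns out that each of them changes the order of magnitude. For independent random inputs the least curvature of the criterion is exponentially small in $N$ if $m=1$. It is about $N^{-1}$ if $m=2$, about $N^{-1/2}$ if $m=3$, and about $N^{-1/(m-1)}$ in general.

Minimum I-divergence deconvolution of a single record goes back to \cite{vardi} and \cite{snyder}. For repeated records, \cite{fs} proves strict convexity, convergence of an alternating minimization algorithm, and asymptotic normality as $m\to\infty$, all at fixed $N$. Rates of convergence are computed there for $m=N=1$, and the prevalence of boundary solutions is discussed for $m=1$. The sequel \cite{fs2} lets $N$ grow, but fixes the order. In least squares identification, lower bounds on the Gram matrix of random inputs are known when the record is much longer than the response~\cite{oymak}. The closest result that we know is \cite[Proposition~3.1]{zheng}. It treats the Gram matrix of the present paper, with Gaussian inputs, and requires $m\geq 8(N+1)$. The scaling that we find also occurs at the hard edge of the Muttalib--Borodin ensembles, which describe staircase shaped Gaussian matrices with independent entries \cite{borodin,forrester}. Those models have of the order of $N^2$ independent variables and an explicit eigenvalue density, whereas ours has only $m(N+1)$ variables, which are not Gaussian.

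We give upper and lower bounds, matching up to factors $N^{o(1)}$, for every fixed $m\ge2$. They yield the rate of the algorithm of \cite{fs} and a threshold for boundary solutions. The bound on the inverse Hessian is a quantitative corona theorem for random power series, and its deterministic part follows Wolff's $\bar\partial$ method, see \cite{garnett,treil}. Combined with estimates on the size of the series, that method gives the exponent for $m=2$. The improvement for larger $m$ comes from running the generalized Schur algorithm \cite{kailath} on a Gaussian series, where it produces independent parameters, and transferring the outcome to the actual inputs.

The results concern exponents. We do not identify constants or limit laws, and we do not estimate the error of a minimizer which lies on the boundary, where the constraints may act as a regularizer~\cite{slawski}.

The paper is organized as follows. Section~\ref{sec:problem} poses the problem, treats one experiment and states the main theorem. Section~\ref{sec:analytic} recasts the problem in terms of power series. Section~\ref{sec:growth} bounds the unobserved part of the output by the observed part. The main theorem is proved in Section~\ref{sec:asymptotics}. It is applied to the algorithm in Section~\ref{sec:algorithm} and to noisy data in Section~\ref{sec:stats}.

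\section{Problem statement and preliminary results}\label{sec:problem}

Let $U_{ij}$ and $Y_{ij}$ be the input and the output at time $i$ in experiment $j\in\{1,\dots,m\}$. For $h=(h_0,\dots,h_N)^\top$ put
\[
(\ct h)_{ij}=\sum_{k=0}^i h_kU_{i-k,j},\qquad 0\le i\le N.
\]
In the notation of \cite{fs}, $\ct h=T(h)U$. The approximation problem is to minimize
\[
F(h)=\sum_{ij}\Big(Y_{ij}\log\frac{Y_{ij}}{(\ct h)_{ij}}-Y_{ij}+(\ct h)_{ij}\Big)
\]
over $\rr_+^{N+1}$. For strictly positive data there is a unique minimizer $\hat h$ \cite[Proposition~II.7]{fs}. The following condition is in force throughout.

\begin{cond}\label{cond:u}
The $U_{ij}$, $i\ge0$, $1\le j\le m$, are i.i.d., with a bounded density supported in a compact subset of $(0,\infty)$. Their mean is $\mu$, and units are chosen so that their variance is one.
\end{cond}

Let $(h^*_k)_{k\ge0}$ be a fixed, strictly positive, summable sequence. We also write $h^*$ for its first $N+1$ terms, and put $Y^*=\ct h^*$. For $Y=Y^*$ the Hessian of $F$ at the minimizer $h^*$ is
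\[
H=\ct^\top\diag(1/Y^*_{ij})\,\ct .
\]
The $Y^*_{ij}$ are bounded away from zero and infinity, uniformly in $N$. Hence
\begin{equation}\label{eq:HG}
cG\preceq H\preceq CG,\qquad\text{where } G=G_N:=\ct^\top\ct .
\end{equation}
Here and below $c,C$ are positive constants that do not depend on $N$. Let $\lambda_1\le\dots\le\lambda_{N+1}$ be the eigenvalues of $G$. They agree with those of $H$ up to bounded factors.

\begin{problem}\label{problem}
For fixed $m$, find the order of magnitude of the small eigenvalues $\lambda_k$ as $N\to\infty$.
\end{problem}

Let $U_i=(U_{i1},\dots,U_{im})$ and consider the row vector
\[
u(z)=\sum_{i\ge0}U_iz^i,\qquad |z|<1 .
\]
For $m=1$ the answer follows from the classical link between triangular Toeplitz matrices and the zeros of their symbols, see e.g.~\cite{reichel}.

\begin{proposition}\label{prop:one}
Let $m=1$. Almost surely $u$ has a zero in the open unit disc, and $\lambda_1^{1/N}\to r_*^2$, where $r_*\in(0,1)$ is the least modulus of a zero.
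\end{proposition}

\begin{proof}
As $x\uparrow1$, the variable $\sqrt{1-x^2}\,u(-x)$ is asymptotically standard normal. The tail event $\{\liminf_{x\uparrow1}u(-x)=-\infty\}$ thus has positive probability, hence probability one. Since $u(0)>0$, there is a zero.

Let $z_*$ be a zero of least modulus and take $h_k=z_*^{N-k}$. Then $\|h\|\ge1$ and $(\ct h)_i=-z_*^{N-i}\sum_{l>i}U_lz_*^l=O(r_*^N)$, which bounds $\lambda_1$ from above. On the other hand, $\ct^{-1}$ is the triangular Toeplitz matrix of the Taylor coefficients $\tilde u_i$ of $1/u$. Therefore $\lambda_1^{-1/2}\le\sum_{i\le N}|\tilde u_i|\le r_*^{-N-o(N)}$.
\end{proof}

\begin{convention}
An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$. We write $A\lesssim B$ if, for every $\eps>0$, with high probability $A\le N^\eps B$ holds simultaneously for all values of the free variables (indices, points, vectors and functions). We write $A\approx B$ if $A\lesssim B$ and $B\lesssim A$. Unless stated otherwise $m\geq2$, and
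\[
a:=\frac1{m-1}.
\]
\end{convention}

The main result solves Problem~\ref{problem}. Its proof is completed in Section~\ref{sec:asymptotics}.

\begin{theorem}\label{thm:main}
For every fixed $m\ge2$,
\[
\lambda_k\approx k\Big(\frac kN\Big)^{a},\qquad 1\le k\le N/2 .
\]
In particular $\lambda_1\approx N^{-a}$ and $\tr G^{-1}\approx N^a$. The same holds for $H$.
\end{theorem}

\begin{remark}
The averaged matrix, which governs the limit $m\to\infty$, shows no trace of this effect, since $\ee G\succeq m\diag(N-k+1)$. Some restriction on $k$ is needed, because the nonzero mean of the inputs makes $\lambda_{N+1}$ of order $N^2$.
\end{remark}

We use two known facts about i.i.d.\ bounded variables with a bounded density. In both, the constants do not depend on the number of variables, so the statements pass by truncation to the convergent series used below.
\begin{itemize}
\item[(A)] A vector of at most four real linear forms in the variables, with covariance matrix $\succeq cI$, has a density bounded by a constant \cite[Theorem~1.1]{rv}.
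\item[(B)] If a function $\Phi$ of the variables is convex and $L$-Lipschitz in the Euclidean norm, then $\pp(|\Phi-\ee\Phi|>x)\le Ce^{-cx^2/L^2}$ \cite{talagrand}.
\end{itemize}

\section{Analytic version of Problem~\ref{problem}}\label{sec:analytic}

To $h\in\rr^{N+1}$, of arbitrary signs, we associate $X(z)=\sum_{k=0}^Nh_{N-k}z^{-k-1}$. Then
\begin{equation}\label{eq:split}
Xu=y+s,\qquad y(z)=\sum_{i=0}^N(\ct h)_i\,z^{i-N-1},
\end{equation}
where $(\ct h)_i$ is the $i$-th row of $\ct h$ and $s$ is holomorphic in the unit disc. The coefficients of $s$ are the unobserved outputs, those after time $N$. Let $s\wedge u$ be the vector of $2\times2$ minors of the matrix with rows $s$ and $u$. Then
\begin{equation}\label{eq:wedge}
|s\wedge u|=|u|\dist(s,\cc u)\le|u|\,|y| .
\end{equation}

With $dA$ denoting area, define
\[
n(z)=\frac1{1-|z|^2},\qquad \Lambda(z)=n(z)+\frac1{|1-z|^2},\qquad d\tau=\frac{n^2}{\pi}\,dA,\qquad D_l=\{z:n(z)\le lN\}.
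\]
The measure $\tau$ is M\"obius invariant, and its image under $n$ is Lebesgue measure on $[1,\infty)$. On every circle $\{n=\text{const}\ge N\}$ the mean of $|y|^2$ is at most $Ch^\top Gh$.

We cover $D_2$ by discs $B$, called \emph{cells}, with centers $z_B\in D_2$ and radii $1/(8n_B)$, where $n_B=n(z_B)$. This can be done so that the doubled discs $2B$ have bounded overlap. There are $O(N)$ cells and $2B\subset D_4$. On $2B$ the functions $n$ and $\Lambda$ vary by bounded factors.

To look at $u$ near a point $z$ we put
\[
\varphi_z(w)=\frac{z+w}{1+\bar zw},\qquad u_z(w)=\frac{u(\varphi_z(w))}{\sqrt{n(z)}\,(1+\bar zw)},\qquad
q(z)=\frac1{n|1-z^2|}=\frac1{\sqrt{1+4n^2(\operatorname{Im}z)^2}} .
\]
The components of $u_z$ are i.i.d. Let $v$ be one of them, and $v^\circ=v-\ee v$. For $w,w'$ in a fixed compact subset of the unit disc,
\begin{equation}\label{eq:moments}
\ee v^\circ(w)\overline{v^\circ(w')}=\frac1{1-w\bar w'},\qquad
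|\ee v^\circ(w)v^\circ(w')|\le Cq(z),\qquad
|\ee v(w)|\le\frac{C}{\sqrt{n(z)}\,|1-z|}.
\end{equation}
These relations follow by summing geometric series. For the second one uses $|\varphi_z(w)-z|\le C/n(z)$, and for the third $(1+\bar zw)(1-\varphi_z(w))=1-z-w(1-\bar z)$.

The next two lemmas control the size of $u$. Write $\xi_i=U_i-\ee U_i$.

\begin{lemma}\label{lem:upper}
With high probability, for all $0\le p,l\le N^2$,
\begin{equation}\label{eq:sz}
\sup_{|z|=1}\Big|\sum_{i=0}^l\xi_{p+i}z^i\Big|^2\le C(l+1)\log N,
\end{equation}
and, on $D_4$,
\begin{equation}\label{eq:size}
\Big|\sum_{i\ge0}U_{p+i}z^i\Big|^2\le C\Lambda\log N,\qquad \Lambda\le C(|u|^2+n\log N).
\end{equation}
\end{lemma}

\begin{proof}
Hoeffding's inequality and a union bound over $p$, $l$ and $N^5$ equally spaced points give \eqref{eq:sz}. Abel summation, with the trivial bound for partial sums longer than $N^2$, then gives $|\sum_{i\ge0}\xi_{p+i}z^i|^2\le Cn\log N$ on $D_4$. Since the mean contributes $\mu/(1-z)$ to each component, \eqref{eq:size} follows.
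\end{proof}

\begin{lemma}\label{lem:lower}
Let $\kappa=\min(1,|u|/\sqrt n)$. With high probability $u$ has no zero in any cell. Moreover, uniformly over the cells,
\begin{equation}\label{eq:three}
\text{\rm(a)}\ \int_B\frac{|u'|^2}{|u|^2}\,dA\lesssim1,\qquad
\text{\rm(b)}\ \int_{D_2}\kappa^{-4}\,\frac{d\tau}n\lesssim1,\qquad
\text{\rm(c)}\ \int_B\kappa^{-4}\,d\tau\lesssim n_B^a .
\end{equation}
\end{lemma}

\begin{proof}
We first bound $\kappa$ from below. Viewed as a vector in $\rr^2$, a component of $u(z)/\sqrt n$ has a covariance matrix with eigenvalues $(1\pm q)/2$. Put $d=\sqrt{1-q^2}$. Applying (A) to two components we get, for nonreal $z$ and $x<1$,
\[
\pp(\kappa(z)\le x)\le Cx^2\min(1,x/d)^2\le Cx^{11/4}d^{-3/4}.
\]
Since $1/d\le1+1/(2n|\operatorname{Im}z|)$, it follows that $\ee\int_{2B}\kappa^{-5/2}d\tau\le C$.

Suppose that \eqref{eq:size} holds and that $\kappa(z_0)\le x<1$ at some $z_0\in B$. Then $\Lambda\le Cn_B\log N$ and $|u|\le C\sqrt{n_B}\log N$ on $2B$. By Cauchy's estimate for $u'$ we have $\kappa\le Cx$ within distance $x/(16n_B\log N)$ of $z_0$. Hence $\int_{2B}\kappa^{-5/2}d\tau\ge cx^{-1/2}/\log^2N$. By Markov's inequality this has probability at most $C\sqrt x\log^2N$.

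Let $\Sigma=\{q\ge q_0\}$, with $q_0>0$ a small constant. On $\Sigma$ the product $n|\operatorname{Im}z|$ is bounded, so only $O(\log N)$ cells meet $\Sigma$. Union bounds show that, with high probability,
\begin{equation}\label{eq:kappa}
\kappa\ge N^{-3}\ \text{ on all cells},\qquad \kappa\gtrsim1\ \text{ on the cells that meet }\Sigma .
\end{equation}

To prove (a), take $\eta=1/\log N$. The function $|u|^{2\eta}$ is subharmonic, at most $C$ on $2B$, and at least $c$ on $B$. On $B$ it satisfies $\Delta|u|^{2\eta}\ge4\eta^2|u|^{2\eta-2}|u'|^2$. Integrate its Laplacian against a smooth nonnegative cutoff which is one on $B$ and supported in $2B$. This bounds the integral in (a) by $C\log^2N$.

Next let $z\notin\Sigma$. If $q_0$ is small, \eqref{eq:moments} shows that for each component $v$ of $u_z$ the vector $(v(0),v'(0))\in\rr^4$ has covariance $\succeq I/4$. We have $u_z(0)=u/\sqrt n$ and $u_z'(0)=u'/n^{3/2}-\bar zu/\sqrt n$. Put $\kappa_1=\min(1,|u'|/n^{3/2})$. By (A),
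\[
\pp(\kappa\le x,\ \kappa_1\le x_1)\le Cx^{2m}x_1^{2m},\qquad 0<x,x_1\le1 .
\]
Summing over dyadic $x,x_1$, we see that $V=\kappa^{-2m}\kappa_1^{-2(m-2)}\one\{\kappa\ge N^{-3}\}$ has expectation at most $C\log N$. Markov's inequality gives $\int_{D_4\setminus\Sigma}Vn^{-1}d\tau\lesssim1$. On the cells $\kappa^{-4}\le V$, and together with \eqref{eq:kappa} this proves (b).

For cells that meet $\Sigma$, (c) follows from \eqref{eq:kappa}. On the other cells write $\kappa^{-4}=(\kappa_1/\kappa)^{2(1-a)}V^a$. We have $\int_BV\,d\tau\lesssim n_B$, and $\int_B(\kappa_1/\kappa)^2d\tau\lesssim1$ by (a). H\"older's inequality gives (c).
\end{proof}

\section{Growth of the unobserved output}\label{sec:growth}

By \eqref{eq:wedge}, the observed output controls $\dist(s,\cc u)$ on the boundary of $D_4$. We need to know how much larger this distance can be inside. Typically $|u|^2$ drops by a factor $N$ from the boundary to the center, so subharmonicity of $\log|s\wedge u|$ allows $\dist(s,\cc u)^2$ to grow by the same factor. We show that the factor is in fact shared equally among the $m-1$ directions transverse to $u$.

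In the three preparatory lemmas $m\ge3$. Fix $\eps\in(0,1/4)$ and put $b=1-a-\eps>0$. For an integer $K\ge2$ let $\rho^2=1-1/K$, and let $\langle\cdot\rangle$ be the mean over the circle $|w|=\rho$. Let $\cv$ be the Hardy space $H^2$ of $\cc^m$-valued functions on $|w|<(1+\rho)/2$. Constants may depend on $\eps$ and $K$.

\begin{definition}
A row $v\in\cv$ is \emph{good} if it has no zero in $|w|\le\rho$ and there is an $m\times(m-1)$ matrix function $g$, holomorphic in a neighborhood of this closed disc, such that $vg=0$ and
\begin{equation}\label{eq:good}
\log\frac{\sigma_{\min}(g(0))^2}{\langle\|g\|^2\rangle}+\langle\log|v|^2\rangle-\log|v(0)|^2>b\log K .
\end{equation}
Here $\sigma_{\min}$ is the least of the $m-1$ singular values.
\end{definition}

\begin{lemma}\label{lem:open}
The good rows form an open subset of $\cv$. If $v$ is good, then every row $s$ holomorphic in the unit disc satisfies
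\begin{equation}\label{eq:gain}
\log|s\wedge v|^2(0)\le\langle\log|s\wedge v|^2\rangle-b\log K .
\end{equation}
\end{lemma}

\begin{proof}
Since the components of $v$ have no common zero, there is a column $f$, holomorphic near $|w|\le\rho$, with $vf=1$. For $\tilde v\in\cv$ the matrix $\tilde g=(\tilde vf)g-f(\tilde vg)$ satisfies $\tilde v\tilde g=0$. It tends to $g$ uniformly on $|w|\le\rho$ as $\tilde v\to v$, which proves openness.

The left kernel of $g(0)$ is $\cc v(0)$, so $|sg|\ge\sigma_{\min}(g(0))|s\wedge v|/|v|$ at the origin. On the circle $|sg|\le\|g\|\,|s\wedge v|/|v|$. Insert these bounds into $\log|sg|^2(0)\le\langle\log|sg|^2\rangle$, and use $\langle\log\|g\|^2\rangle\le\log\langle\|g\|^2\rangle$ and \eqref{eq:good}.
\end{proof}

Let $\gamma(w)$ be a power series whose coefficients are independent standard complex Gaussian rows in $\cc^m$. The next proof uses rotation invariance in the same way as the tridiagonal reduction of Gaussian matrices~\cite{trotter}.

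\begin{lemma}\label{lem:gauss}
The probability that $\gamma$ is good tends to one as $K\to\infty$.
\end{lemma}

\begin{proof}
Put $E(w)=\diag(w,1,\dots,1)$ and $v_0=\gamma$. Given $v_k$, let $S_k=|v_k(0)|^2$. Choose a unitary matrix $Q_k$, depending only on $v_k(0)$, with $v_k(0)Q_k=(\sqrt{S_k},0,\dots,0)$, and set
\[
v_{k+1}(w)=w^{-1}v_k(w)Q_kE(w).
\]
By induction and unitary invariance, the nonconstant coefficients of $v_k$ are independent standard Gaussian rows, independent of $v_0(0),\dots,v_k(0)$. Hence, for $k\geq1$,
\[
v_k(0)=(\sqrt{S_{k-1}},Z_k),\qquad S_k=S_{k-1}+|Z_k|^2,
\]
where the $Z_k$ are i.i.d.\ standard Gaussian in $\cc^{m-1}$ and independent of $S_0$. For $k\ge1$ we choose
\[
Q_k=\begin{pmatrix}c_k&-Z_k/\sqrt{S_k}\\ Z_k^*/\sqrt{S_k}&M_k\end{pmatrix},\qquad
c_k=\sqrt{\frac{S_{k-1}}{S_k}},\quad M_k=I-(1-c_k)P_k,\quad P_k=\frac{Z_k^*Z_k}{|Z_k|^2}.
\]
The matrix $\Theta=Q_0EQ_1E\cdots EQ_K$ is a contraction in the unit disc, and $\gamma\Theta=w^Kv_KQ_K$. Split $v_KQ_K=(v^\flat,v^\sharp)$, with $v^\flat$ scalar, and define
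\[
g=\Theta\begin{pmatrix}-v^\sharp\\ v^\flat I\end{pmatrix}.
\]
Then $\gamma g=0$ and $\|g\|\le|v_K|$, so that $\ee\langle\|g\|^2\rangle\le\ee S_K+m(K-1)\le 2mK$. Moreover
\[
g(0)=\sqrt{S_K}\,Q_0\begin{pmatrix}0\\ M_1\cdots M_K\end{pmatrix}.
\]
We have $M_k^{-2}=I+x_kP_k$, with $x_k=S_k/S_{k-1}-1$. The $P_k$ are i.i.d., independent of the sequence $(S_k)$, and $\ee P_k=aI$. For the Frobenius norm this gives
\[
\ee\big[\|(M_1\cdots M_K)^{-1}\|_F^2\,\big|\,(S_k)\big]=(m-1)\prod_{k=1}^K(1+ax_k).
\]
Almost surely $S_K/K\to m-1$, so $x_k\to0$ and $\prod_{k\le K}(1+x_k)=S_K/S_0=K^{1+o(1)}$. The right hand side is therefore $K^{a+o(1)}$. By Markov's inequality the first term in \eqref{eq:good} is at least $-(a+\eps/2)\log K$, with probability tending to one.

Finally, the law of $|\gamma(w)|^2/K$ for $|w|=\rho$ is that of $|\gamma(0)|^2$, whose logarithm is integrable. The other two terms in \eqref{eq:good} thus add up to $\log K$ plus a quantity bounded in probability.
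\end{proof}

From now on $K$ is fixed, and so large that $\pp(\gamma\text{ is good})>1-\eps$. Let $r$ be the radius of $D_4$. For $\zeta$ inside $D_4$ define the Green function and an annulus by
\[
\Gamma(\zeta,z)=\log\Big|\frac{r^2-\bar\zeta z}{r(z-\zeta)}\Big|^2,\qquad
\Omega(\zeta)=\{z:N^\eps\Lambda(\zeta)\le n(z)\le N^{1-\eps}\}.
\]

\begin{lemma}\label{lem:dense}
With high probability, for all $\zeta$ inside $D_4$,
\[
\int_{\Omega(\zeta)}\Gamma(\zeta,z)\one\{u_z\text{ is good}\}\,d\tau(z)\ge(1-2\eps)\log_+\frac{N^{1-2\eps}}{\Lambda(\zeta)}-2 .
\]
\end{lemma}

\begin{proof}
We first replace the indicator by a function to which (B) applies. By separability there are finitely many open balls in $\cv$, with centers $f_i$ and radii $r_i$, whose doubles consist of good rows and whose union contains $\gamma$ with probability greater than $1-\eps$. Put
\[
\delta(v)=\min_i\|v-f_i\|_\cv/r_i,\qquad \chi=1+\min(\delta,1)-\min(\delta,2).
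\]
Then $0\le\chi\le\one\{\text{good}\}$ and $\ee\chi(\gamma)>1-\eps$. The identity $\min_i\phi_i=\sum_i\phi_i-\max_i\sum_{j\ne i}\phi_j$ shows that $\chi$ is a difference of two convex Lipschitz functions. It suffices to bound
\[
J(\zeta)=\int_{\Omega(\zeta)}\Gamma(\zeta,z)\chi(u_z)\,d\tau(z)
\]
from below, and we may assume that $\Omega(\zeta)$ is not empty.

If $n|1-z|^2\to\infty$ and $n|1+z|\to\infty$, then $u_z\to\gamma$ in distribution in $\cv$ (compare \cite{peres,ledoan}). Indeed $q(z)\to0$, so by \eqref{eq:moments} the first two moments of the Taylor coefficients converge to those of $\gamma$. Each input contributes $O(n^{-1/2})$ to a given coefficient, so Lindeberg's theorem applies. Tightness in $\cv$ holds because the mean tends to zero in $\cv$ and all coefficients have variance one. Consequently there is a constant $C_1$ such that
\begin{equation}\label{eq:clt}
\ee\chi(u_z)\ge1-\eps\quad\text{unless}\quad|1-z|\le C_1/\sqrt{n(z)}\ \text{ or }\ |1+z|\le C_1/n(z).
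\end{equation}

Consider a circle $\{n(z)=n\}$ in $\Omega(\zeta)$. The mean of $\Gamma(\zeta,\cdot)$ over it is $\log(r^2/|z|^2)=(1+o(1))/n$, uniformly. Comparison with the Green function of the unit disc gives
\begin{equation}\label{eq:green}
\Gamma(\zeta,z)\le\frac1{n\,n(\zeta)|z-\zeta|^2}\le\frac{16\,n(\zeta)}{n}.
\end{equation}
The first exceptional arc in \eqref{eq:clt} has length at most $CN^{-\eps/2}|1-\zeta|$, and on it $|z-\zeta|\ge|1-\zeta|/2$. Since $n(\zeta)|1-\zeta|\ge1/2$, it contributes at most $CN^{-\eps/2}/n$ to the mean of $\Gamma$. The second arc contributes at most $Cn(\zeta)/n^2\le CN^{-\eps}/n$. Integrating over $n$ we obtain, for large $N$,
\[
\ee J(\zeta)\ge(1-2\eps)\log\big(N^{1-2\eps}/\Lambda(\zeta)\big).
\]

We turn to concentration. Perturb the inputs by a sequence of Euclidean norm $\ell$, with generating function $v$. We have $\varphi_{\omega z}(\omega w)=\omega\varphi_z(w)$ for $|\omega|=1$. By Parseval's identity, the mean of $\|v_z\|_\cv^2$ over our circle is therefore at most $C\ell^2/n$. By \eqref{eq:green} the mean of $\Gamma^2$ is at most $Cn(\zeta)/n^2$. So $J(\zeta)$ is a difference of two convex functions of the inputs, with Lipschitz constants at most
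\[
C\int_{N^\eps n(\zeta)}^\infty n(\zeta)^{1/2}n^{-3/2}\,dn\le CN^{-\eps/2}.
\]
By (B), $\pp(J(\zeta)<\ee J(\zeta)-1)\le C\exp(-cN^\eps)$. Whatever the inputs, $J$ and the claimed lower bound are Lipschitz in $\zeta$, with constants polynomial in $N$. A union bound over a net of polynomial size finishes the proof.
\end{proof}

Let $\mathcal P$ denote harmonic extension from the boundary of $D_4$, and put $\cy=\mathcal P[|y|^2]$. This is a nonnegative harmonic function with $\cy(0)\le Ch^\top Gh$.

\begin{proposition}\label{prop:growth}
Let $m\ge2$. Inside $D_4$, and uniformly in $h$,
\[
|s\wedge u|^2\lesssim(N/n)^a\Lambda\,\cy .
\]
\end{proposition}

\begin{proof}
We may assume that $s\wedge u$ is not identically zero. Then $\psi=\log|s\wedge u|^2$ is subharmonic, and with $\nu=\Delta\psi/4\pi\ge0$ the Poisson--Jensen formula reads
\begin{equation}\label{eq:pj}
\psi(\zeta)=\mathcal P[\psi](\zeta)-\int_{D_4}\Gamma(\zeta,x)\,d\nu(x).
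\end{equation}
Since $\operatorname{Re}\frac1{1-z}>0$, the function $\sqrt N+\frac1{1-z}$ has no zero in the unit disc, and its squared modulus is at least $\Lambda/4$ on the boundary of $D_4$. From \eqref{eq:wedge}, \eqref{eq:size} and Jensen's inequality we get
\begin{equation}\label{eq:bdry}
\exp\mathcal P[\psi]\le C\,\cy\max(N,\Lambda)\log N .
\end{equation}
We claim that, with high probability, for all $h$ and $\zeta$,
\begin{equation}\label{eq:claim}
\int_{D_4}\Gamma(\zeta,x)\,d\nu(x)\ge(1-a)\log_+\frac N{\Lambda(\zeta)}-6\eps\log N .
\end{equation}
This is trivial for $m=2$. For $m\ge3$ consider the symmetric kernel
\[
\mathcal K(z,x)=\frac1{\log K}\log_+\frac{\rho^2}{|\varphi_z^{-1}(x)|^2},\qquad\int \mathcal K(z,x)\,d\tau(z)=1 .
\]
If $u_z$ is good, apply \eqref{eq:gain} to $u_z$ and $s\circ\varphi_z$. The scalar factor in the definition of $u_z$ only adds a harmonic term, so Jensen's formula gives $\int \mathcal K(z,x)\,d\nu(x)\ge b$. Furthermore, for large $N$,
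\[
\Gamma(\zeta,x)\ge\int_{\Omega(\zeta)}\Gamma(\zeta,z)\mathcal K(z,x)\,d\tau(z),\qquad x\in D_4 .
\]
Indeed, if the right hand side is nonzero, then $\mathcal K(\cdot,x)$ is supported in $\{n\le CN^{1-\eps}\}\subset D_1$. The inequality then follows from the mean value inequality for the nonnegative superharmonic function $\Gamma(\zeta,\varphi_x(\cdot))$. Integrating it with respect to $\nu$ and using Lemma~\ref{lem:dense}, we obtain \eqref{eq:claim}.

Since $\eps$ is arbitrary, \eqref{eq:pj}--\eqref{eq:claim} give $|s\wedge u|^2\lesssim\cy\Lambda\max(1,N/\Lambda)^a$. On $D_4$ the maximum is at most $4N/n$.
\end{proof}

\section{Asymptotics}\label{sec:asymptotics}

We can now bound linear functionals of $h$ in terms of the observed output.

\begin{proposition}\label{prop:key}
Uniformly in $h\in\rr^{N+1}$ and in $f(z)=\sum_kf_kz^k$ holomorphic in the unit disc,
\begin{equation}\label{eq:key}
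\Big|\sum_{k=0}^Nf_kh_{N-k}\Big|^2\lesssim h^\top Gh\int_{D_2}|f|^2\Big(\frac Nn\Big)^a\frac n\Lambda\,\kappa^{-4}\,dA .
\end{equation}
\end{proposition}

\begin{proof}
With high probability $\phi=su^*/|u|^2$ is smooth on $D_2$. By \eqref{eq:split} we have $X=yu^*/|u|^2+\phi$. Differentiation gives $\bar\partial\phi=(s-\phi u)(u')^*/|u|^2$, and hence $|\bar\partial\phi|\le|s\wedge u|\,|u'|/|u|^3$. For $1\le l\le2$, Stokes' formula yields
\[
\sum_kf_kh_{N-k}=\frac1{2\pi i}\oint_{\partial D_l}fX\,dz
=\frac1{2\pi i}\oint_{\partial D_l}f\,\frac{yu^*}{|u|^2}\,dz+\frac1\pi\int_{D_l}f\,\bar\partial\phi\,dA .
\]
Averaging over $l$ we get
\begin{equation}\label{eq:two}
\Big|\sum_kf_kh_{N-k}\Big|\le CN\int_{D_2\setminus D_1}\frac{|f||y|}{|u|}\,dA+\int_{D_2}\frac{|f|\,|s\wedge u|\,|u'|}{|u|^3}\,dA .
\end{equation}
Note that $|u|^{-2}\lesssim\Lambda^{-1}\kappa^{-2}$, by \eqref{eq:size}. By the Cauchy--Schwarz inequality, the square of the first term in \eqref{eq:two} is at most $Ch^\top Gh\int_{D_2\setminus D_1}N|f|^2|u|^{-2}dA$. This is $\lesssim$ the right hand side of \eqref{eq:key}. By Proposition~\ref{prop:growth}, the square of the second term is
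\[
\lesssim\int_{D_2}\frac{\cy}{n}\frac{|u'|^2}{|u|^2}\,dA\ \cdot\int_{D_2}|f|^2\Big(\frac Nn\Big)^a\frac{n\Lambda}{|u|^4}\,dA .
\]
The second factor is $\lesssim$ the integral in \eqref{eq:key}. For the first we use Harnack's inequality and \eqref{eq:three}(a) on each cell. This bounds it by
\[
\lesssim\int_{D_4}\cy\,\frac{d\tau}n=\cy(0)\log(4N)\lesssim h^\top Gh .\qedhere
\]
\end{proof}

\begin{corollary}
Uniformly in $h\in\rr^{N+1}$, $0\le p,l\le N$ and $1\le j\le m$,
\begin{align}
(G^{-1})_{N-p,N-p}&\lesssim N^a(p+1)^{-1-a},\label{eq:diag}\\
\Big|\sum_{k=p}^Nh_{N-k}U_{k+l,j}\Big|^2&\lesssim\Big(\frac N{p+1}\Big)^ah^\top Gh,\label{eq:tail}\\
\sum_{k=0}^N(k+1)h_{N-k}^2&\lesssim N^a\,h^\top Gh .\label{eq:weighted}
\end{align}
\end{corollary}

\begin{proof}
By \eqref{eq:three}(b), the integral in \eqref{eq:key} is $\lesssim\sup_{D_2}|f|^2(N/n)^a/\Lambda$. We also have $|z|^{2p}\le e^{-p/n}$. The choice $f=z^p$, together with $\Lambda\ge n$, gives \eqref{eq:diag}. The choice $f=\sum_{k\ge p}U_{k+l,j}z^k$ gives \eqref{eq:tail}, because then $|f|^2\lesssim|z|^{2p}\Lambda$ by \eqref{eq:size}.

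Alternatively, use \eqref{eq:three}(c) and $\sup_B|f|^2\le Cn_B^2\int_{2B}|f|^2dA$ on each cell. This shows that the integral in \eqref{eq:key} is $\lesssim N^a\int_{D_4}|f|^2dA\le\pi N^a\sum_k|f_k|^2/(k+1)$. The choice $f=\sum_{k\le N}(k+1)h_{N-k}z^k$ gives \eqref{eq:weighted}.
\end{proof}

These bounds show that the eigenvalues are not too small. A determinant identity will turn the same bounds into the reverse inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sum of any $N+1-p$ diagonal elements of $G^{-1}$ is at least the sum of its $N+1-p$ smallest eigenvalues. With $p=\lfloor k/2\rfloor$, \eqref{eq:diag} gives
\[
\frac{k}{2\lambda_k}\le\sum_{i>p}\frac1{\lambda_i}\le\sum_{i=p}^N(G^{-1})_{N-i,N-i}\lesssim\Big(\frac Nk\Big)^a .
\]
This is the lower bound on $\lambda_k$. For $k=1$ it also shows that $\tr G^{-1}\lesssim N^a$.

For the upper bound fix $\eta\in(0,1)$. If $N^{1-\eta}<k\le N/2$, then
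\[
\lambda_k\le2\tr G/N\le CN\le CN^{2\eta}k(k/N)^a .
\]
Let now $k\le N^{1-\eta}$. Put $L=\lceil k\log N\rceil$ and $p=\lfloor kN^\eta\rfloor$, so that $L\le p\le N$ for large $N$. Let $R$ map $h$ to its next $L$ outputs,
\[
(Rh)_{lj}=\sum_{i=0}^Nh_{N-i}U_{i+l,j},\qquad1\le l\le L .
\]
If $h'$ collects $L$ further taps, the quadratic form of $G_{N+L}$ is $h^\top Gh+\|Rh+\ct_{L-1}h'\|^2$, where $\ct_{L-1}$ is the map $\ct$ for horizon $L-1$. Let $\Pi$ project onto the orthogonal complement of the range of $\ct_{L-1}$. Its rank is $(m-1)L$. Taking a Schur complement, we find $\det G_{N+L}=\det G_{L-1}\det(G+R^\top\Pi R)$. Equivalently,
\begin{equation}\label{eq:det}
\det(I+W)=\prod_{l=0}^{L-1}\frac{d_{N+1+l}}{d_l},\qquad W=\Pi RG^{-1}R^\top\Pi,\qquad d_l=\frac{\det G_l}{\det G_{l-1}},
\end{equation}
with $\det G_{-1}=1$. Deleting row and column $0$ of $G_l$ leaves $G_{l-1}$, so
\[
d_l=1/(G_l^{-1})_{00}=\min\{h^\top G_lh:h_0=1\}.
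\]
Thus $d_l$ is nondecreasing and $d_l\le C(l+1)$, while $d_N\gtrsim N$ by \eqref{eq:diag}.

Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $W$. At most $(m-1)L$ of them are nonzero. With high probability $1+w_1\le1+CN^2/\lambda_1\le N^4$. Hence \eqref{eq:det} gives
\[
(cd_N/L)^L\le N^{8k}(1+w_{2k+1})^{(m-1)L}\le e^{8L}(1+w_{2k+1})^{(m-1)L},
\]
and therefore
\begin{equation}\label{eq:wlow}
1+w_{2k+1}\gtrsim(N/k)^a .
\end{equation}

Split $R=R_0+R_1+R_2$. Here $R_2$ contains the terms with $i\ge p$, and $R_0$ and $R_1$ are the mean and the centered part of the terms with $i<p$. The matrix $R_0$ has rank one. The matrix $R_1$ consists of $m$ Hankel blocks, so $\|R_1\|^2\lesssim p$ by \eqref{eq:sz}. By \eqref{eq:tail}, $\|R_2G^{-1/2}\|_F^2\lesssim L(N/p)^a$. Weyl's inequalities for the singular values $\sigma_1\ge\sigma_2\ge\cdots$ now give
\[
w_{2k+1}\le\big(\sigma_k(R_1G^{-1/2})+\sigma_{k+1}(R_2G^{-1/2})\big)^2\lesssim\frac p{\lambda_k}+\Big(\frac Np\Big)^a .
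\]
Since $1+(N/p)^a\le CN^{-a\eta}(N/k)^a$, comparison with \eqref{eq:wlow} shows that $p/\lambda_k\gtrsim(N/k)^a$. Thus $\lambda_k\lesssim N^\eta k(k/N)^a$. As $\eta$ is arbitrary, the upper bound follows, and with it $\tr G^{-1}\ge1/\lambda_1\gtrsim N^a$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

Put $\alpha_k=\sum_{l=0}^k\sum_jU_{lj}$. The alternating minimization algorithm of \cite{fs} can be written as
\begin{equation}\label{eq:alg}
h^{t+1}_k=h^t_k\Big(1-\frac{\nabla F(h^t)_k}{\alpha_{N-k}}\Big).
\end{equation}
For $Y=Y^*$ it converges to $h^*$ from every strictly positive $h^0$ \cite[Theorem~V.3]{fs}. Its asymptotic rate is
\[
\varrho=\sup_{h^0>0}\ \limsup_{t\to\infty}\|h^t-h^*\|^{1/t}.
\]
The update is multiplicative, so the rate depends on the size of the taps. In the rest of the paper we assume the following.

\begin{cond}\label{cond:h}
For some $\beta>1$ and all $k$, $c(k+1)^{-\beta}\le h^*_k\le C(k+1)^{-\beta}$.
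\end{cond}

\begin{theorem}
If $m\ge2$, then $1-\varrho\approx N^{-\beta-1/(m-1)}$. If $m=1$, then $(1-\varrho)^{1/N}\to r_*^2<1$ almost surely.
\end{theorem}

\begin{proof}
The Jacobian of \eqref{eq:alg} at $h^*$ is $I-DH$, with $D=\diag(h^*_k/\alpha_{N-k})$. The matrix $DH$ is similar to a positive definite matrix, has nonnegative entries, and satisfies $DHh^*=h^*$. Its eigenvalues therefore lie in $(0,1]$. At a fixed point where the Jacobian has spectral radius less than one, the worst root convergence factor equals that radius \cite[10.1.4]{ortega}. Hence
\[
1-\varrho=\min_{x\ne0}\frac{x^\top Hx}{\sum_k\alpha_{N-k}x_k^2/h^*_k},\qquad c(k+1)\le\alpha_k\le C(k+1).
\]
For $m=1$ this is within polynomial factors of $\lambda_1$, and Proposition~\ref{prop:one} applies.

For $m\ge2$ the lower bound follows from \eqref{eq:HG} and \eqref{eq:weighted}. For the upper bound let $x$ be a unit eigenvector of $G$ for $\lambda_1$. By \eqref{eq:weighted} and Theorem~\ref{thm:main}, $\sum_{k\le N/2}x_k^2\lesssim1/N$. With high probability the denominator is thus at least $cN^\beta$, while the numerator is $\lesssim N^{-a}$.
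\end{proof}

\section{Statistics}\label{sec:stats}

It is observed in \cite[Remark~II.9]{fs} that for $m=1$ an interior minimizer must fit the data exactly, so that boundary solutions are to be expected. We now determine how much noise it takes to produce them for any $m$. In the multiplicative noise model of \cite{fs}, let
\[
Y_{ij}=Y^*_{ij}(1+N^{-\theta}e_{ij}),\qquad\theta>1 .
\]
The $e_{ij}$ are i.i.d., centered and bounded, have a bounded density, and are independent of the inputs.

\begin{theorem}
Assume Condition~\ref{cond:h}. For $m\ge2$ put
\[
\theta_m=\beta+\frac1{2(m-1)},
\]
and put $\theta_1=\infty$.
\begin{enumerate}
\item If $\theta>\theta_m$, then with high probability all components of $\hat h$ are strictly positive, and $\|\hat h-h^*\|^2\approx N^{-2\theta+1/(m-1)}$.
\item If $1<\theta<\theta_m$, then with high probability some component of $\hat h$ is zero.
\end{enumerate}
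\end{theorem}

\begin{proof}
Let first $m=1$. If $\hat h$ is interior, then $\nabla F(\hat h)=0$. As $\ct$ is invertible, this forces $\ct\hat h=Y$, and hence $0\le(\ct^{-1}Y)_N\le Y_N/U_0\le C$. But
\[
(\ct^{-1}Y)_N=h^*_N+N^{-\theta}\sum_{i=0}^N\tilde u_{N-i}Y^*_ie_i,\qquad\sum_{i=0}^N\tilde u_i^2\ge\frac1{(N+1)\lambda_1}.
\]
By Proposition~\ref{prop:one} the conditional variance of this quantity, given the inputs, tends to infinity. By (A) it lies in $[0,C]$ with vanishing probability.

Let now $m\ge2$ and $\varsigma=N^{-\theta}$. Drop the sign constraints, and regard $F$ as a strictly convex function of $v=\ct(h-h^*)$ on the set where $\ct h>0$. Its gradient at $v=0$ has norm at most $\varsigma\|e\|\le C\varsigma\sqrt N$, and its Hessian is $\succeq cI$ for $\|v\|\le c$. For large $N$ it therefore has a unique stationary point $\tilde h$, at which $\|v\|\le C\varsigma\sqrt N$. The minimizer $\hat h$ is interior if and only if $\tilde h>0$, and then $\hat h=\tilde h$.

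Put $x=(\tilde h-h^*)/\varsigma$. Stationarity means that $\ct^\top(Y/(Y^*+v)-1)=0$, with entrywise division. Entrywise we also have $Y/(Y^*+v)-1=\varsigma e-v/Y^*+O(\varsigma|v|+v^2)$. Hence
\[
x=H^{-1}\ct^\top(e+e'),\qquad\|e'\|\le C\varsigma N\to0 .
\]
Let $f\neq0$ be a vector depending only on the inputs. By \eqref{eq:HG}, $\|\ct H^{-1}f\|^2$ is within constant factors of $f^\top G^{-1}f$. Computing the variance, and using (A) for the second relation, we obtain
\begin{equation}\label{eq:lin}
\ee[(f^\top x)^2\,|\,U]\le Cf^\top G^{-1}f,\qquad(f^\top x)^2\gtrsim f^\top G^{-1}f .
\end{equation}
Here the second relation is asserted for each such $f$ separately. Apply the first to the coordinate vectors and the second to an eigenvector for $\lambda_1$. Theorem~\ref{thm:main} gives $\|x\|^2\approx N^a$. If $\theta>\theta_m$, then with high probability $\varsigma\|x\|<\min_{k\le N}h^*_k$. This proves the first assertion.

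For the second assertion take a small $\eta>0$ and $p=\lceil N^\eta\rceil$. By \eqref{eq:lin} and \eqref{eq:diag},
\begin{equation}\label{eq:local}
\sum_{k\ge p}x_{N-k}^2\lesssim(N/p)^a .
\end{equation}
So the last $p$ components carry almost all of $\|x\|^2$, and
\[
\sum_{k<p}|x_{N-k}|U_{k1}\gtrsim N^{a/2}.
\]
Every row $f^\top$ of $\ct$ satisfies $f^\top G^{-1}f\le1$, so $|(\ct x)_{N1}|\lesssim1$ by \eqref{eq:lin}. We bound the terms of $(\ct x)_{N1}$ with $k\ge p$ by \eqref{eq:lin} and \eqref{eq:tail}, and find
\[
\Big|\sum_{k<p}x_{N-k}U_{k1}\Big|\lesssim N^{a/2-a\eta/2}.
\]
The weights $U_{k1}$ are positive and bounded. The last two displays thus force $\max_{k<p}(-x_{N-k})\gtrsim N^{a/2-\eta}$. With high probability some $k<p$ therefore has
\[
\tilde h_{N-k}\le CN^{-\beta}-N^{-\theta+a/2-2\eta}.
\]
If $2\eta<\theta_m-\theta$, this is negative for large $N$.
\end{proof}

\begin{remark}
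By \eqref{eq:local}, in the interior case almost all of the squared error sits in the last $N^\eta$ taps, for every $\eta>0$. The same argument bounds the squared error of the first half of the taps by $N^{-2\theta+o(1)}$. Two experiments already achieve this bound. What the later ones improve, at the level of exponents, is the error in the end of the impulse response.
\end{remark}

\begin{thebibliography}{99}

\bibitem{borodin} A. Borodin, ``Biorthogonal ensembles,'' \emph{Nuclear Phys. B}, vol.~536, 1999.

\bibitem{fs} L. Finesso and P. Spreij, ``Approximation of nonnegative systems by finite impulse response convolutions,'' arXiv:1306.0914. Numbering refers to the version of June 2013.

\bibitem{fs2} L. Finesso and P. Spreij, ``Approximation of nonnegative systems by moving averages of fixed order,'' arXiv:1810.10135.

\bibitem{forrester} P. J. Forrester and D. Wang, ``Muttalib--Borodin ensembles in random matrix theory: realisations and correlation functions,'' \emph{Electron. J. Probab.}, vol.~22, 2017.

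\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981, Chapter~VIII.

\bibitem{kailath} T. Kailath and A. H. Sayed, ``Displacement structure: theory and applications,'' \emph{SIAM Rev.}, vol.~37, 1995.

\bibitem{ledoan} A. Ledoan, M. Merkli, and S. Starr, ``A universality property of Gaussian analytic functions,'' \emph{J. Theoret. Probab.}, vol.~25, 2012.

\bibitem{ortega} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem{oymak} S. Oymak and N. Ozay, ``Non-asymptotic identification of LTI systems from a single trajectory,'' arXiv:1806.05722.

\bibitem{peres} Y. Peres and B. Vir\'ag, ``Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process,'' \emph{Acta Math.}, vol.~194, 2005.

\bibitem{reichel} L. Reichel and L. N. Trefethen, ``Eigenvalues and pseudo-eigenvalues of Toeplitz matrices,'' \emph{Linear Algebra Appl.}, vol.~162--164, 1992.

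\bibitem{rv} M. Rudelson and R. Vershynin, ``Small ball probabilities for linear images of high-dimensional distributions,'' \emph{Int. Math. Res. Not.}, no.~19, 2015.

\bibitem{slawski} M. Slawski and M. Hein, ``Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization,'' \emph{Electron. J. Statist.}, vol.~7, 2013.

\bibitem{snyder} D. L. Snyder, T. J. Schulz, and J. A. O'Sullivan, ``Deblurring subject to nonnegativity constraints,'' \emph{IEEE Trans. Signal Process.}, vol.~40, 1992.

\bibitem{talagrand} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.

\bibitem{treil} S. Treil and B. D. Wick, ``Analytic projections, the corona problem and geometry of holomorphic vector bundles,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{trotter} H. F. Trotter, ``Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o},'' \emph{Adv. Math.}, vol.~54, 1984.

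\bibitem{vardi} Y. Vardi, L. A. Shepp, and L. Kaufman, ``A statistical model for positron emission tomography,'' \emph{J. Amer. Statist. Assoc.}, vol.~80, 1985.

\bibitem{zheng} Y. Zheng and N. Li, ``Non-asymptotic identification of linear dynamical systems using multiple trajectories,'' arXiv:2009.00739.

\end{thebibliography}

\end{document}
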